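# The Cost of Perfect Simulation for Conditional Boolean Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Kendall and Thönnes showed that a Boolean model conditioned to cover $k$ points can be simulated exactly in almost surely finite time. We study how much time is needed, for a fixed stationary model with bounded grains in $\mathbb R^d$, $d\ge2$, and the worst placing of the points. At every intensity, expected time $\exp(O(k^{1-1/d}))$ suffices. For translates of a convex body, expected time $O(k)$ suffices once the mean number of grains covering a point is at least $d\log d+d\log\log d+20d$.

Both bounds are close to best possible. For cubes in sufficiently high dimension, with mean coverage at most $d\log d+d\log\log d-4d$, even approximate simulation in polynomial time would imply NP = RP. For unit discs in the plane at any sufficiently small fixed intensity the same holds, and the exponent $1/2$ in $\exp(O(k^{1/2}))$ cannot be lowered unless the randomised Exponential Time Hypothesis fails.

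**Keywords:** CONDITIONAL BOOLEAN MODEL, COMPUTATIONAL THRESHOLD, COUPLING FROM THE PAST, PEIERLS ARGUMENT, PERFECT SIMULATION, RANDOM COVERING

## 1 Introduction

This paper aims to establish when perfect simulation of a conditional Boolean model is affordable.

Observations of a random set often say that certain locations are covered. The conditional distribution is easy to write down, but rejection sampling from it can take time exponential in the number $k$ of locations. Lantuéjoul [1] approximated this distribution by a spatial birth-and-death process. Kendall and Thönnes [2] made the method exact, using the Coupling from the Past (CFTP) of Propp and Wilson [3]. Their proof of termination waits for an event whose probability is bounded below only by a quantity exponentially small in $k$. Cai and Kendall [4] extended the method to correlated Poisson variables, and van Lieshout and van Zwet [5] conditioned on a whole observed image. We know of no earlier bound for this problem that is subexponential in $k$ at all intensities, and of no lower bound at a fixed intensity.

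More is known about discrete analogues. Hermon, Sly and Zhang [6] proved rapid mixing for monotone constraints which are individually unlikely to fail, and perfect samplers followed [7, 8]. Liu, Wang, Yin, Zhang and Zhou [9] recently obtained near-linear exact sampling for general finite constraint systems when $4ep(D+1)^2\le1$, where $p$ bounds the failure probabilities and $D$ the dependency degree. Our linear-time algorithm is a continuum relative of these results. The corresponding hardness theorems [10], however, use constraint graphs with no Euclidean structure. On the geometric side, finding a *minimum* cover by discs is NP-hard [11], but this concerns the limit in which the intensity tends to zero.

Our main contribution is to prove hardness within one fixed stationary Boolean model. For high-dimensional cubes it holds at all intensities up to within $O(d)$ of the linear-time range. The transition between the two behaviours therefore occurs at mean coverage $d\log d+d\log\log d+O(d)$, which is the expression in Rogers' bound on covering density [12]. As in Sly [13] and Goldberg, Jerrum and McQuillan [14], the reduction stores a bit in the phase of a large subsystem.

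The next section states the results. The third and fourth sections give the two algorithms, the simpler one first. The fifth section lists requirements which make simulation hard and shows how cubes and discs meet them. Some remaining problems are collected in the last section.

## 2 Conditional Boolean Models

### 2.1 Statement of results

Let $d\ge2$. Germs form a Poisson process of constant intensity $\mu>0$ in $\mathbb R^d$ and carry independent, identically distributed compact grains. We assume throughout that each grain lies within a fixed distance $r$ of its germ, and has non-empty interior with positive probability. If the grain is a fixed convex body $K$, the *mean coverage* is $\varphi=\mu|K|$. Put
$$\varphi_d=d\log d+d\log\log d .$$

We condition the grains to cover a set $\mathcal C$ of $k$ points. Grains which miss $\mathcal C$ form an independent unconditioned process, so they need not be simulated. The model is fixed and $\mathcal C$ is the input. Constants in $O(\cdot)$ bounds on running time may depend on the model but not on $\mathcal C$. In the upper bounds we charge unit cost for real arithmetic, table look-up, drawing a random variable or grain, and testing whether a point lies in a grain or in a fixed region.

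**Theorem 2.1** *The conditional Boolean model can be simulated exactly*

*(a) in expected time $\exp(O(k^{1-1/d}))$, at every intensity;*

*(b) in expected time $O(k)$, at every sufficiently large intensity. If the grain is a fixed convex body then $\varphi\ge\varphi_d+20d$ is sufficient.*

For the lower bounds we ask much less of an algorithm. The *trace* of a grain is its intersection with $\mathcal C$. A *trace sampler* is a randomised Turing machine which, given rational points $\mathcal C$, outputs the family of non-empty traces with error at most $1/4$ in total variation. The *randomised Exponential Time Hypothesis* (ETH) says that no randomised algorithm decides 3-SAT with $N$ clauses in time $2^{o(N)}$; see [15].

**Theorem 2.2** *There are constants $d_0$ and $\mu_0>0$ with the following properties.*

*(a) Fix $d\ge d_0$, the grain $[0,1]^d$, and $0<\varphi\le\varphi_d-4d$. No trace sampler has polynomial expected running time unless NP = RP.*

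*(b) Fix $d=2$, the disc of unit radius as grain, and $0<\mu<\mu_0$. The same conclusion holds. Moreover, under randomised ETH, no trace sampler has expected running time $\exp(O(k^{1/2-\epsilon}))$ for any $\epsilon>0$.*

*Both parts hold even for inputs whose coordinates have $O(\log k)$ digits.*

### 2.2 Cells and zones

Partition space periodically into bounded *cells* $Q$. Give each cell, again periodically, a bounded *zone* $Z(Q)$ containing the germ of every grain that can meet $Q$. Two cells are *neighbours* if their zones intersect. Let

- $D$ bound the number of neighbours of a cell, including itself;
- $M$ bound the mean number of germs in a zone;
- $p$ bound the unconditional probability that a cell is not completely covered.

The *standard* cells are lattice cubes of side $3r$, with concentric zones of side $5r$, so that $D=3^d$. A cell can be cut into finitely many pieces so small that each lies inside a single grain with probability at least $1-e^{-c\mu}$, for some $c>0$. Hence $p$ decays exponentially as $\mu\to\infty$. By the FKG inequality for Poisson processes [16], which says that increasing events are positively correlated, we may also take $p<1$ for every $\mu$.

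We discard the cells which miss $\mathcal C$. Both algorithms use $\mathcal C$ only through tests of whether given grains cover $\mathcal C\cap Q$. If such a test is available at unit cost, Theorem 2.1 therefore holds for any compact $\mathcal C$, with $k$ the number of cells which it meets.

## 3 Exact Simulation at Any Intensity

We use the standard cells, indexed by $\mathbb Z^d$, and apply rejection sampling recursively. Separators come from the shifting argument of Hochbaum and Maass [17].

Let $S$ be a set of $n\ge2^{d+1}$ cells and put $b=\lfloor (n/2)^{1/d}\rfloor$. In each coordinate choose a residue class modulo $b$ containing at most $n/b$ cells of $S$. These cells form the *separator* $T$, of size at most $dn/b=O(n^{1-1/d})$. The remaining cells fall into *groups* of size at most $b^d\le n/2$, and different groups have disjoint zones. If $n<2^{d+1}$ we take $T=S$. Write $Z(S)$ for the union of the zones of $S$.

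**Algorithm 3.1**

```
Split(S):
   T ← separator of S
   repeat
      X ← union of Split(S') over the groups S' of S \ T
      add to X unconditioned grains with germs in Z(S) \ Z(S \ T)
   until X covers C ∩ Q for every Q in T
   return X
```

**Proof of Theorem 2.1(a):** By induction, each proposal is the Poisson process on $Z(S)$ conditioned on coverage of $\mathcal C$ in $S\setminus T$. The accepted proposal is therefore conditioned on coverage in $S$. By the FKG inequality the acceptance probability is at least $(1-p)^{|T|}$.

Let $\tau(n)$ be the supremum, over $|S|\le n$, of the expected number of grains drawn and cells inspected, divided by $|S|$. Wald's identity gives, for a constant $c$,
$$\tau(n)\le(1-p)^{-cn^{1-1/d}}\bigl(c+\tau(n/2)\bigr).$$
On iterating, the exponents form a geometric series, so $\tau(n)\le\exp(O(n^{1-1/d}))$. There are at most $k$ cells, and each grain drawn or cell inspected accounts for a number of operations polynomial in $k$. □

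## 4 CFTP at High Intensity

### 4.1 Definition of the chain

As in [2], a grain is *perpetuated* when its death would uncover a conditioning point. We replace exponential lifetimes by a systematic scan, as in [7, 8]. We also look into the past only where necessary, in the spirit of [18].

Give each grain an independent uniform *label* in $(0,1)$. Let $\Pi_n$, $n\le0$, be independent copies of the labelled Poisson process on the union of the zones. Let $\nu$ be the law of one copy conditioned to cover $\mathcal C$.

*Sweep* $n$ turns a covering configuration $X_{n-1}$ into $X_n$ by visiting the grains of $X_{n-1}\cup\Pi_n$ in order of increasing label. A grain of $\Pi_n$ is added. A grain of $X_{n-1}$ is removed, unless this would uncover part of $\mathcal C$, in which case it is perpetuated. In particular $\Pi_n\subseteq X_n$.

**Lemma 4.1** *A sweep preserves $\nu$.*

**Proof:** Let $X_{n-1}$ have law $\nu$ and put $U=X_{n-1}\cup\Pi_n$. Two independent copies of a Poisson process arise from their union by fair coin tosses. So, given $U$, the set $X_{n-1}$ is uniform among the subsets of $U$ which cover $\mathcal C$. For $g\in U$, consider the map which switches the membership of $g$ if the result still covers $\mathcal C$, and otherwise does nothing. It is an involution of the covering subsets. The sweep composes these maps in an order determined by $U$, and so preserves the uniform law. □

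Call a pair $(Q,n)$ a *box* at level $n$. It is *good* if, for every $t\in[0,1]$, the set $\mathcal C\cap Q$ is covered by
$$\{g\in\Pi_n:\text{label}(g)<t\}\cup\{g\in\Pi_{n-1}:\text{label}(g)>t\},\tag{1}$$
and *bad* otherwise. Two boxes are *adjacent* if their cells are neighbours and their levels differ by at most one. A *cluster* is a connected component of bad boxes.

**Algorithm 4.2** (The $\Pi_n$ are generated only where inspected, and are then stored.)

```
LocalCFTP(C):
   explore all clusters which meet level 0
   X ← Π_0
   for each such cluster
      Y ← ∅
      for n = lowest level of the cluster to 0
         S ← cells of the cluster at level n
         run sweep n on the grains with germs in Z(S), starting
            from Π_(n-1) ∪ Y and testing coverage only in S
         Y ← grains perpetuated in this sweep
      X ← X ∪ Y
   return X
```

### 4.2 Properties of the algorithm

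In this subsection we assume that
$$18eD^2(1+M)p\le1.\tag{2}$$
We use the standard fact that, in a graph of degree at most $\Delta$, a vertex lies in at most $(e\Delta)^j$ connected sets of size $j$.

**Lemma 4.3** *A given box lies in a cluster of at least $3Dj$ boxes with probability at most $2^{-j}$.*

**Proof:** The family (1) loses grains only at labels of $\Pi_{n-1}$. If it ever fails to cover $\mathcal C\cap Q$, it therefore fails at $t=0$ or at the label of a grain of $\Pi_{n-1}$ with germ in $Z(Q)$. For each fixed $t$ it is an unconditioned Boolean model. By the Mecke formula [16], a box is thus bad with probability at most $(1+M)p$.

Pairwise non-adjacent boxes depend on disjoint parts of the Poisson processes. Each closed neighbourhood has at most $\Delta=3D$ boxes. Following Alon [19], we choose greedily from the cluster $j$ pairwise non-adjacent boxes, starting with the given one, each at distance two from an earlier choice. There are at most $(e\Delta^2)^j$ possible sets, and each is entirely bad with probability at most $((1+M)p)^j$. Now apply (2). □

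**Lemma 4.4** *Algorithm 4.2 terminates almost surely and its output has law $\nu$.*

**Proof:** Termination follows from Lemma 4.3. Start the chain at time $-T$ from an independent state of law $\nu$, so that $X_0$ has law $\nu$. Let $n\ge-T+2$. When sweep $n$ considers removing a grain with label $t$, the family (1) is present and does not include that grain. Hence a perpetuation can be caused only by a point in a bad box at level $n$.

Fix a cluster, with cells $S$ at level $n$, and consider a grain with germ in $Z(S)$. Every bad box at level $n$ or $n-1$ whose cell it meets belongs to the same cluster. So its fate in sweep $n$ is decided by coverage in $S$ alone. Moreover, if it was perpetuated in sweep $n-1$, that perpetuation was caused within the same cluster.

By induction on the level, the algorithm therefore reproduces exactly the perpetuations caused by each explored cluster, provided that all of these lie above level $-T+2$. On that event its output equals $X_0$. The probability of the event tends to one as $T\to\infty$. □

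**Lemma 4.5** *The expected running time is $O(k)$.*

**Proof:** Give the box $\beta=(Q,n)$ a weight equal to one plus the number of germs of $\Pi_n\cup\Pi_{n-1}$ in $Z(Q)$. Let $H_\beta$ be the total weight of $\beta$ and of all clusters containing or adjacent to it. The work done at $\beta$ is $O(|\mathcal C\cap Q|H_\beta^2)$.

The weights have Poisson tails, cluster sizes have exponential tails, and the number of boxes within distance $s$ of $\beta$ is polynomial in $s$. Hence $\mathbb E H_\beta^4$ is bounded uniformly in $\beta$ and $\mathcal C$. For $n<0$, work is done at $\beta$ only if it lies in or next to a cluster of at least $|n|$ boxes. By Lemma 4.3 and the Cauchy–Schwarz inequality, the expected work is $O(|\mathcal C\cap Q|e^{-c|n|})$ for some $c>0$. Sum over $Q$ and $n$. □

### 4.3 Convex grains

**Proof of Theorem 2.1(b):** For standard cells, $M$ is linear in $\mu$ and $p$ decays exponentially. So (2) holds for large $\mu$.

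Now let the grain be a convex body $K$, with $\varphi\ge\varphi_d+20d$. The function $y\mapsto|K\cap(y-K)|$ has integral $|K|^2$ and vanishes outside $2K$. We may therefore place the origin so that $K_0=K\cap(-K)$ has volume at least $2^{-d}|K|$. The body $L=K-K$ satisfies $|L|\le4^d|K|$ by the Rogers–Shephard inequality [20].

Take a maximal periodic packing by translates $z+L/2$. The sets $z+L$ cover space, so we can choose cells inside them, with zones $z+2L$. Comparison of volumes gives $D\le9^d$ and $M\le8^d\varphi$.

Put $\eta=1/\varphi$. Another maximal packing shows that $L$ is covered by at most
$$\frac{|3L/2|}{|\eta K_0/2|}\le(24\varphi)^d$$
translates $y+\eta K_0$. A germ in $y-(1-\eta)K$ has a grain containing the whole translate. Therefore
$$p\le(24\varphi)^d e^{-\varphi(1-\eta)^d}\le(24e\varphi)^de^{-\varphi}.$$
It follows that (2) holds whenever
$$\varphi\ge(d+1)\log\varphi+11d+5.\tag{3}$$
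At $\varphi=\varphi_d+20d$ we have $\log\varphi\le\log d+\log\log d+3.5$. The right side of (3) is then at most $\varphi_d+14.5d+2\log d+8.5$, which is less than $\varphi$ for $d\ge2$. Since $\varphi-(d+1)\log\varphi$ increases for $\varphi>d+1$, (3) also holds for all larger $\varphi$. □

## 5 Limits to Simulation

### 5.1 Requirements for hardness

We use Dinur's PCP theorem [21], combined with the bounded-occurrence reduction of [22], in the following form. There are constants $\gamma>0$ and $q\ge2$, and a polynomial-time map from 3-CNF formulae with $N$ clauses to 3-CNF formulae $\Psi$ with $m\le N(\log N)^{O(1)}$ clauses, such that:

- each variable occurs in $\Psi$ at least once and at most $q$ times;
- if the input is satisfiable then so is $\Psi$;
- otherwise every assignment violates at least $\gamma m$ clauses of $\Psi$.

Let $\Psi$ have $n\le3m$ variables. Choose $\ell=O(\log m)$ with $\ell\ge10$ and $3m\ell^2\le2^\ell$. Take four copies, or *layers*, of the grid $\{1,\dots,m\ell\}\times\{1,\dots,n\ell\}$. Cut layer 0 into $n$ horizontal *strips* of height $\ell$, one for each variable. Cut each layer $i=1,2,3$ into $m$ vertical strips of width $\ell$, representing new variables $y_{ji}$. A *site* is a grid position in a layer. A *bond* joins nearest-neighbour sites of the same strip.

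Replace the $j$th clause $l_{j1}\vee l_{j2}\vee l_{j3}$ by four *contacts*, namely the clauses
$$y_{j1}\vee y_{j2}\vee y_{j3},\qquad \neg y_{ji}\vee l_{ji}\quad(i=1,2,3).$$
Place each contact at a position common to its strips, using distinct positions with even coordinate sum. The sites of its strips at that position are its *terminals*. There are at most $6m$ strips, each has at most $q$ terminals, and no bond joins two terminals.

Suppose that independent random elements $\omega_v$ and $\omega_c$ are attached to the sites and contacts, together with the following events:

- $A_v$, and disjoint events $G_v^+,G_v^-$, determined by $\omega_v$;
- $A_{uv}$ for each bond, determined by $\omega_u$ and $\omega_v$;
- $A_c$ for each contact, determined by $\omega_c$ and the elements at its terminals.

We call the $A$'s *constraints*, and read the sign $+$ as "true". A site $v$ is *correct with sign $s$* if $G_u^s$ holds at every site $u$ of its strip in the $3\times3$ square centred at $v$. Let $V(v)$ be the part of the strip in the $5\times5$ square centred at $v$.

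For numbers $B\ge1$, $\lambda>0$ and $0<\delta\le1/B$, the requirements are these.

1. There are measure-preserving transformations of the individual $\omega_v$ which, applied together, preserve every $A_v$ and $A_{uv}$ and exchange $G_v^+$ with $G_v^-$.
2. We have $G_v^s\subseteq A_v$ and $G_u^s\cap G_v^s\subseteq A_{uv}$. Also $\mathbb P(G_v^s)\ge\lambda/B$ and $\mathbb P(A_v)\le B\lambda$.
3. The probability that $v$ is incorrect while all site and bond constraints within $V(v)$ hold is at most $B\delta\lambda^{|V(v)|}$.
4. Given $G_v^{s_v}$ at each terminal of a contact $c$, the probability of $A_c$ is at least $1/B$ if the signs satisfy $c$, and at most $B\delta$ otherwise.

Let $E$ be the event that all site and bond constraints hold. Given $E$ the strips are independent. A Peierls argument shows that each of them stores one bit.

**Lemma 5.1** *Assume Requirements 1–3. Given $E$, any two sites $u,u'$ of a strip are correct with the same sign, except with probability $\epsilon(B,\delta)$. This bound does not depend on $\Psi$ or $\lambda$, and tends to zero with $\delta$.*

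**Proof:** We may consider a single strip $R$. Triangulate it by adding the diagonals in one direction; in this proof connectivity refers to the triangulation. We need the following fact.

(∗) *If $U$ and $R\setminus U$ are connected, so is the set $\partial U$ of sites of $U$ adjacent to $R\setminus U$.*

Indeed, the edges leaving $U$ form a minimal cut. Its dual is a simple cycle, which visits the outer face at most once, and elsewhere consecutive cut edges share a triangle.

Let $\mathcal D$ be the union of the sets $V(v)$ over incorrect $v$, and call its components *contours*. Suppose that $E$ holds and that a given connected set $\Gamma$ of $j$ sites is a contour. Its complement has at most $6j$ components $U$. Each $\partial U$ consists of correct sites and is connected by (∗), so it carries a single sign. Also $\Gamma$ contains at least $j/169$ disjoint sets $V(v)$ with incorrect centres, because the $13\times13$ squares about the centres of a maximal such family cover $\Gamma$.

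Let $W_U$ be the probability that the site and bond constraints within $U$ hold and that $G^+$ holds throughout $\partial U$. By Requirement 1 we may replace $+$ by $-$. There are at most $2^{7j}$ choices of signs and centres, so independence gives
$$\mathbb P(E,\ \Gamma\text{ is a contour})\le2^{7j}(B\delta)^{j/169}(B\lambda)^j\prod_UW_U.$$
Imposing $G^+$ on $\Gamma$ and on every $\partial U$ gives $\mathbb P(E)\ge(\lambda/B)^j\prod_UW_U$. Hence
$$\mathbb P(\Gamma\text{ is a contour}\mid E)\le\kappa^j,\qquad\kappa=2^7B^2(B\delta)^{1/169}.$$

If $u,u'$ are not correct with the same sign, some contour contains one of them or separates them. To see this, suppose neither lies in $\mathcal D$. The component $S$ of $R\setminus\mathcal D$ containing $u$ has constant sign and so omits $u'$. If $U$ is the component of $R\setminus S$ containing $u'$, then $\partial U$ is a connected separating subset of $\mathcal D$.

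If this contour has $j<\ell$ sites, removing its bounding rectangle leaves $R$ connected. That rectangle must then contain $u$ or $u'$, so the contour meets a fixed set of at most $8j^2$ sites. If $j\ge\ell$ then $|R|\le2^j$. We may therefore take
$$\epsilon=\sum_{j\ge1}(8j^2+2^j)(6e\kappa)^j.\qquad\square$$

Define the *decoded assignment* by making a variable true when $G^+$ holds at the first terminal of its strip.

**Lemma 5.2** *Assume Requirements 1–4, with $\delta$ below a positive constant $\delta_0(B)$, and let $\Psi$ be satisfiable. Given all the constraints, the decoded assignment violates fewer than $\gamma m$ clauses with probability at least $0.9$.*

**Proof:** Work under $\mathbb P(\cdot\mid E)$. Call a strip *ordered* if all its terminals are correct with one sign. This has probability at least $1-q\epsilon$, and the two signs are equally likely.

Condition further on the elements at non-terminal sites and on the indicators of $G_v^\pm$ at terminals. This determines which sites are correct. The terminal elements are now independent, and by Requirement 2 a correct terminal with sign $s$ has law $\mathbb P(\cdot\mid G_v^s)$. So the events $A_c$ are conditionally independent, and Requirement 4 applies to each contact whose terminals are correct.

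Extend a satisfying assignment to the $y_{ji}$ so as to satisfy every contact. For small $\delta$, each strip is ordered with the prescribed sign with probability at least $1/3$. Thus all the $A_c$ hold with probability at least $3^{-6m}B^{-4m}$.

Each clause violated by the decoded assignment involves either a strip which is not ordered, or a contact whose terminals are correct but whose signs violate it. If $\gamma m$ clauses are violated, there are at least $\gamma m/q$ such strips and contacts, out of at most $10m$. The probability that this happens and all the $A_c$ hold is at most $2^{10m}\theta^{\gamma m/q}$, where $\theta=\max(q\epsilon,B\delta)$. The ratio of the two bounds is $(2^{10}3^6B^4\theta^{\gamma/q})^m$, which is at most $0.1$ for small $\delta$. □

### 5.2 Proofs of the requirements for cubes

When $\varphi$ is large, the condition that one point be covered is very weak. We therefore replace each point by a finite set which is rarely covered, and then almost always by a single cube. The first step below is a second-moment calculation of the kind used by Bukh, Gao, Liu, Pikhurko and Sun [23] for random coverings by cubes.

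**Lemma 5.3** *Let $0<\delta<1$, let $d$ be sufficiently large in terms of $\delta$, and let $0<\varphi\le\varphi_d-4d$. Consider unit cubes of intensity $\varphi$ in $\mathbb R^{d-12}$. There is a finite rational set $F$ such that the mean number $\lambda$ of cubes containing $F$ lies in $(0,\delta]$, and the remaining cubes cover $F$ with probability at most $\delta\lambda$.*

**Proof:** If $\varphi\le\delta$ a single point will do, so assume $\varphi>\delta$. Within this proof put
$$a=\lceil3\log_2d\rceil,\quad n=d-13-a,\quad\psi=n(\log n+\log\log n-3),\quad J=\lceil\psi\rceil.$$
For large $d$ we have $\varphi\le\psi$. Let $I=\{i/(2J):0\le i<J\}$.

*Step 1: unit cubes of intensity $\psi$ in $\mathbb R^n$ cover $I^n$ with probability at most $3/4$.* Let $X$ count the uncovered points, and let $W$ be the $\ell_1$-distance between two independent uniform points of $I^n$. Unit cubes whose centres are at $\ell_1$-distance $W$ overlap in volume at most $e^{-W}$. Thus
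$$\mathbb EX^2/(\mathbb EX)^2\le\mathbb E\exp(\psi e^{-W}).$$
For $0<\theta\le\psi$, summing a geometric series in each coordinate gives
$$\mathbb Ee^{-\theta W}\le(1/J+4/\theta)^n\le(5/\theta)^n.$$
We split the expectation into three ranges.

- On $W\le1$ we have $e^{-W}\le1-W/2$, so the contribution is at most $e^\psi(10/\psi)^n\le1$.
- On $1<W\le\log\psi$, Markov's inequality with $\theta=n/\log\psi$ bounds the contribution by $e^{\psi/e}(5e\log\psi/n)^n=o(1)$.
- On $W>\log\psi$ the integrand is at most $e$.

Hence $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\ge1/4$.

*Step 2: the construction.* Put $\eta=2^{-d^2}$ and $F=\{0,1-\eta\}^a\times I^{n+1}$. Then
$$\delta2^{-d}\eta^a\le\lambda\le d^2\eta^a\le\delta.$$
The set $F$ consists of $2^a$ *fibres*, each a copy of $I^{n+1}$. A cube meeting $F$ has *width* $w$ if it spans both values in exactly $w$ of the first $a$ coordinates. It then meets $2^w$ fibres. The mean number of cubes of width $w$ is at most $\varphi3^d\eta^w\le4^d\eta^w$.

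Let $Y$ be the sum of all the widths, and put $t=(2\cdot4^d\eta)^{-1}>1$. Then $\mathbb Et^Y\le\exp(\sum_{w\ge1}2^{-w})=e$, so that
$$\mathbb P(Y>a)\le e(2\cdot4^d\eta)^{a+1}=o(\lambda).$$

Now condition on the cubes of positive width. Suppose that $Y\le a$ and that none of them contains $F$. If one has width $a$, it is the only one, and it misses some value of $I$ in one of the last $n+1$ coordinates. It therefore misses a copy of $I^n$ in every fibre. Otherwise these cubes together meet at most $2^{a-1}+2$ fibres.

In either case at least $2^{a-2}$ fibres contain a copy of $I^n$ which must be covered by cubes of width zero. Such cubes are independent between fibres, and induce on each copy an intensity at most $\psi$. By Step 1 they succeed with probability at most $(3/4)^{d^3/4}$. This is $o(\lambda)$, because $\log(1/\lambda)=O(d^2\log d)$.

We have shown that $F$ is covered, with no cube containing it, with probability $o(\lambda)$, uniformly in $\varphi$. By independence, the probability in the statement is $e^{\lambda}$ times this. □

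**Lemma 5.4** *There is an absolute constant $B$ such that the following holds under the hypotheses of Lemma 5.3, for $\delta\le1/B$. From $\Psi$ one can construct in polynomial time a set $\mathcal C\subset\mathbb R^d$ of $O(m^2\ell^2)$ points for which the Boolean model of unit cubes satisfies Requirements 1–4. The intersection of the constraints is the event that $\mathcal C$ is covered, and the events $G_v^\pm$ are determined by the traces.*

**Proof:** *Construction.* For $t\in\frac12\mathbb Z$ put $\zeta(t)=(0.8t,\,0.6\cos\pi t)$. Two such points are at $\ell_\infty$-distance at most $0.8$ if $|t-t'|\le\frac12$, or if $t,t'$ are consecutive elements of $\mathbb Z+\frac12$. Otherwise their distance is at least $1.2$. So the values of $t$ caught by any unit square lie in $\{i-\frac12,i,i+\frac12\}$ for some integer $i$.

Define $P\subset\mathbb R^{12}$, with coordinates $(\zeta(t_1),\zeta(t_2),g_0,\dots,g_3,h_0,\dots,h_3)$, as follows. Unspecified coordinates are zero.

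- A site in layer $a$ gives one point, with $(t_1,t_2)$ its position and $g_a=1.2$.
- A bond in layer $a$ gives two points, with $(t_1,t_2)$ its midpoint, $g_a=1.2$ and $h_a=\pm0.6$.
- A contact gives one point, with $(t_1,t_2)$ its position. For each participating layer $a$ we set $g_a=0.6$, and $h_a=0.6$ or $-0.6$ according as the literal is positive or negative.

Put $\mathcal C=P\times F$ and ignore cubes which miss it. Write a cube as $Q'\times Q''$ with $Q'\subset\mathbb R^{12}$, and call $Q'\cap P$ its *shadow*. The cube is *full* if $Q''\supseteq F$, and *partial* otherwise. The factors $Q'$ of full cubes form a Boolean model of intensity $\lambda$, independent of the partial cubes.

Say that $z\in P$ is *filled* if $\{z\}\times F$ is covered. This happens precisely when $z$ is in the shadow of a full cube or is filled by partial cubes alone. The latter has probability at most $\delta\lambda$. Each constraint states that the corresponding point or pair of points is filled.

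Apart from at most one contact point, a shadow consists of points belonging to one site and its incident bonds. Assign the cube to that site, choosing the end with even coordinate sum if only one bond is involved and no site point. Let $\omega_v$ consist of the cubes assigned to $v$, and $\omega_c$ of those whose shadow is the contact point alone. Any other cube whose shadow contains this contact point is assigned to a terminal of $c$. So the constraints depend on the elements as required.

For $v$ at position $(i,j)$ in layer $a$, its *$s$-star* consists of its own point and the incident bond points with $h_a=0.6\,s(-1)^{i+j}$. Let $G_v^s$ be the event that $\omega_v$ contains exactly one full cube and that its shadow contains the $s$-star. No shadow contains both signs of $h_a$, so the two events are disjoint. They are determined by the traces.

*Requirement 1.* In layer $a$, reflect the coordinate $h_a$.

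*Requirement 2.* The $s$-stars at the two ends of a bond together contain both of its points, which gives the inclusions. A star has extent at most $0.8$ in every coordinate, and the positions $Q'$ assigned to $v$ have volume at most 9. Hence $\mathbb P(G_v^s)\ge5^{-12}e^{-9}\lambda$. Also $\mathbb P(A_v)\le\lambda+\delta\lambda\le2\lambda$.

*Requirement 3.* Let $b=|V(v)|\le25$, and suppose that the constraints within $V(v)$ hold. Consider three exceptional cases.

- Some site point is filled by partial cubes. Together with the other site constraints, this has probability at most $b\,\delta\lambda(2\lambda)^{b-1}$.
- More than $b$ full cubes are assigned to $V(v)$. This has probability at most $(9b\lambda)^{b+1}$.
- Exactly $b$ are assigned, and one of the at most 80 internal bond points is filled by partial cubes. This has probability at most $80\,\delta\lambda(9b\lambda)^b$.

Since $\lambda\le\delta$, the total is at most an absolute constant times $\delta\lambda^b$. Outside these cases each site has exactly one full cube, and these cubes fill all internal bond points. Each can fill at most one point of a given bond. So the cubes at the ends of an internal bond fill one point each, with opposite signs of $h_a$. Every bond at a site of the central $3\times3$ square is internal to $V(v)$, and therefore $v$ is correct.

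*Requirement 4.* Given $G_v^s$, the partial cubes are unconditioned, and the full cube is uniform among the positions containing the star. If $s$ satisfies the literal, the star together with the contact point has extent at most $0.8$ in every coordinate. The contact point is then filled with probability at least $5^{-12}$. If $s$ falsifies the literal, the cube cannot reach that point. So when all literals are false, $A_c$ has probability at most $\lambda+\delta\lambda\le2\delta$. □

**Proof of Theorem 2.2(a):** Fix $\delta<\delta_0(B)$ and take $d_0$ from Lemma 5.3. For fixed $d$ and $\varphi$, the set $F$ is fixed. Given a formula, construct $\Psi$ and $\mathcal C$. Run the supposed sampler for ten times its expected-time bound, and accept if the decoded assignment violates fewer than $\gamma m$ clauses.

An unsatisfiable formula is never accepted. By Lemmas 5.2 and 5.4, a satisfiable one is accepted with probability at least $0.9-0.25-0.1>1/2$. Hence NP = RP. □

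### 5.3 Discs in the plane

In the plane there is no room for layers, or for the reflection used above. Instead we meet the requirements with an Ising model, and reproduce its law exactly using discs.

Give each site a fair random sign $\sigma_v$, and let $G_v^s=\{\sigma_v=s\}$. Give each bond and contact a coin with probability $\delta$ of heads, the coin of a bond being stored at one of its ends. Let $A_v$ always hold. Let a bond or contact constraint hold if its coin shows heads, or if the signs respectively agree or satisfy the contact.

Requirements 1–4 hold with $\lambda=1/2$ and $B=40\cdot2^{25}$; for Requirement 3, one of at most 40 coins must show heads. Fix $\delta<\delta_0(B)$. Given all the constraints, the law $\pi$ of the signs has a factor $\delta$ for each disagreeing bond and each violated contact.

Colour the unit squares of $\mathbb Z^2$ like a chessboard. Each position is a corner of two black squares, and each bond lies along one. Writing the signs as bits $x$, we therefore have
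$$\pi(x)\propto\prod_{\text{black squares }\beta}f_\beta(x).\tag{4}$$
Here $f_\beta$ is a strictly positive function of at most 16 bits, taken from a finite list independent of $\Psi$. After rotation through $45^\circ$ the black squares index a square array of *blocks*, and each bit is shared by two adjacent blocks. Call it *outgoing* for the left or lower block and *incoming* for the other. There are finitely many types of block.

The next construction uses the loops of Fowler, Paterson and Tanimoto [11]. The device of one adjustable indicator for each local pattern also appears in De las Cuevas and Cubitt [24].

**Lemma 5.5** *There is $\mu_0>0$ with the following property. For each $0<\mu<\mu_0$, each type of block can be given a finite point pattern in a square of fixed size, such that if $\mathcal C$ is assembled from these patterns then certain bits read from the traces of the conditional Boolean model have law exactly $\pi$.*

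**Proof:** *Logic.* For a block with $b$ bits, take a 3-CNF formula in variables $u_1,\dots,u_b$, variables $w_a$ for $a\in\{0,1\}^b$, and auxiliary variables. Choose it so that every $u$ extends to a satisfying assignment, and every satisfying assignment has $w_a=\mathbf 1[u=a]$. Draw its incidence graph in the square, with an extra edge from each $u_i$ to a *port* at a standard rational position on the appropriate side. Lichtenstein's crossover formula [25] is a planar formula which copies two variables across each other. Substituting it at crossings makes the drawing planar.

*Geometry.* Enlarge the drawing. Replace each clause and port by a single point. Replace each variable by a *loop* of points running along both sides of its edges. Consecutive points of a loop, called *links*, are at distance less than 2. All other pairs of loop points are at distance greater than 2.

At a clause point or port $z$, a loop turns back through
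$$z+(-\tfrac32,3),\quad z+(-\tfrac12,\tfrac32),\quad z+(\tfrac12,\tfrac32),\quad z+(\tfrac32,3),$$
up to rotation about $z$. Different loops arrive $120^\circ$ apart, or $180^\circ$ apart at a port, and so stay more than $2.09$ from each other. The point $z$ is within distance 2 only of the ends of the middle links. It forms with each such link a triangle of circumradius $5/6$. A unit disc placed uniformly subject to covering that link covers $z$ with a fixed probability $\alpha\in(0,1)$.

Elsewhere the loops follow gently curving lines, with steps of length between $3/2$ and 2. A long stretch can thus be given either parity. We arrange that the links of each loop are alternately *true* and *false*, that the link at a clause has the value satisfying the literal, and that the link at a port is true.

Finally, on a straight part of the loop $w_a$ we put consecutive true and false links of lengths $s_a$ and $7/2-s_a$, where $3/2<s_a<2$. Let $\Lambda(s)$ be the area common to two unit discs with centres $s$ apart. Moving the single point between these links makes
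$$\rho_a=\Lambda(s_a)/\Lambda(7/2-s_a)$$
range continuously and monotonically over $(0,\infty)$.

*Factorisation.* A disc belongs to a block if its trace contains a loop or clause point of that block, or consists of one of its outgoing ports alone. Each disc meeting $\mathcal C$ belongs to exactly one block. For a port $z$, put $x_z=1$ if it is covered by a disc of the block for which it is outgoing, and $x_z=0$ otherwise.

Let $\Phi_\beta(x)$ be the probability that the discs of block $\beta$ cover its loop and clause points, cover exactly those outgoing ports with $x_z=1$, and cover every incoming port with $x_z=0$. By independence,
$$\mathbb P(\mathcal C\text{ is covered and the bits equal }x)=\prod_\beta\Phi_\beta(x).\tag{5}$$

*Expansion.* Suppose the block has $2h$ loop points. At least $h$ discs are needed to cover them. If exactly $h$ are used, they cover either all the true links or all the false links of each loop, and so define an assignment. A clause with $j$ true literals is then covered with probability $1-(1-\alpha)^j$. More than $h$ discs occur with probability $O(\mu^{h+1})$. Therefore
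$$\frac{\Phi_\beta(x)}{\mu^h\prod_a\Lambda(7/2-s_a)}=\sum_uc(u)\rho_u\prod_zT_z(u_z,x_z)+O(\mu),\tag{6}$$
uniformly for $\rho$ in compact subsets of $(0,\infty)^{2^b}$. The constants $c(u)>0$ do not depend on $\rho$ or $\mu$. With rows indexed by $u_z=0,1$ and columns by $x_z=0,1$,
$$T_z=\begin{pmatrix}1&0\\1-\alpha&\alpha\end{pmatrix}\ \text{(outgoing)},\qquad T_z=\begin{pmatrix}0&1\\\alpha&1\end{pmatrix}\ \text{(incoming)}.$$

*Tuning.* Put
$$H(x)=f_\beta(x)\prod_{z\text{ incoming}}t^{x_z}\prod_{z\text{ outgoing}}t^{-x_z},$$
and let $g$ solve $\sum_ug(u)\prod_zT_z(u_z,x_z)=H(x)$. For a single port the solution is
$$\begin{aligned}g(1)&=H(1)/\alpha,&g(0)&=H(0)-(1-\alpha)H(1)/\alpha&&\text{(outgoing)},\\ g(1)&=H(0)/\alpha,&g(0)&=H(1)-H(0)/\alpha&&\text{(incoming)}.\end{aligned}$$
In each case the negative term carries the lower power of $t$. The general inverse is a tensor product of these, so the highest power of $t$ in each $g(u)$ has a positive coefficient. Fix $t$ so large that $g>0$ for every type of block, and put $\rho^*_u=g(u)/c(u)$.

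Apply the same inverse to the left side of (6) and divide by $c(u)$. This defines a continuous map $\Theta_\mu(\rho)=\rho+O(\mu)$. For all sufficiently small $\mu$, the map $\rho\mapsto\rho^*+\rho-\Theta_\mu(\rho)$ sends a small closed cube centred at $\rho^*$ into itself. By Brouwer's theorem it has a fixed point, at which $\Theta_\mu(\rho)=\rho^*$.

For this choice $\Phi_\beta$ is exactly proportional to $H$. The powers of $t$ cancel between adjacent blocks, so (5) is proportional to (4). □

**Proof of Theorem 2.2(b):** Fix $0<\mu<\mu_0$. There are $n_*=O(m^2\ell^2)$ blocks, so $k\le N^2(\log N)^{O(1)}$. We may assume that $n_*$ is large, since bounded instances can be decided directly.

The patterns of Lemma 5.5 involve a bounded number of real coordinates in a bounded range. Round them to multiples of $n_*^{-2}$, leaving the ports fixed. All the strict geometric inequalities survive. Each $\Phi_\beta(x)$ is positive and Lipschitz in the coordinates, so it changes by a factor $1+O(n_*^{-2})$. The law of the bits therefore changes by $O(1/n_*)$ in total variation.

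We need not know the correct rounding, since there are only polynomially many candidates. Run the truncated sampler on each, as in part (a). Accept if any decoded assignment violates fewer than $\gamma m$ clauses. Unsatisfiable formulae are never accepted, while satisfiable ones are accepted with probability at least $0.55-o(1)$, by Lemmas 5.2 and 5.5.

A polynomial-time sampler thus gives NP = RP. A sampler with expected time $\exp(O(k^{1/2-\epsilon}))$ decides 3-SAT in randomised time $2^{o(N)}$, contrary to randomised ETH. □

## 6 Conclusions

The finite termination proved in [2] can be strengthened, using different algorithms, to subexponential expected time at every intensity and linear expected time at high intensity. Subject to the stated complexity assumptions, the exponent in the first bound is optimal in the plane. For the second, the first two terms of $d\log d+d\log\log d+O(d)$ are optimal over the class of convex grains.

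The lower bounds concern specially constructed conditioning sets, and do not rule out fast simulation for typical data. Our constants are also far from practical. For unit discs we obtain linear time when $\mu\ge13$ and hardness only for very small $\mu$, leaving the range between them open. Other open questions are the threshold for high-dimensional balls, where the covering results of [23] suggest $\frac12d\log d$, and whether the exponent $1-1/d$ is optimal for $d\ge3$.
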